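# Optimal oracle factors for model averaging in conditional spatial prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Zhang and Liang (2024) average spatial autoregressions by leave-one-out cross-validation in order to predict new responses from observed ones. Their optimality theorem needs an oracle risk of larger order than $n/h^{1/2}$, where $h$ is the neighbourhood size. We ask what any rule can achieve below this level, for a fixed number of candidates. With stable leave-one-out fits, cross-validation stays optimal for oracle losses of larger order than $n/h$. At order $n/h$ it can lose an unbounded factor, and no other rule is always optimal.

For symmetric candidate weight matrices, we construct a rule that loses only a constant factor, up to an arbitrarily small multiple of $n/h$. Let $h$ and $n/h$ diverge, and let the true interaction matrix, which may be asymmetric, have norm at most $r<1$. If the regressors span the mean, the best possible factor is exactly $1+r^2$. It is exactly $2/(1+\sqrt{1-r^2})$ if, in addition, the candidate matrices and the regression projection commute. If the regressors miss a part of the mean of squared length $O(n/h)$, our rule has factor $2$ and no rule beats $1+r$. For asymmetric candidates no finite factor can be guaranteed. The upper bounds need four moments. The lower bounds use Gaussian models with signed weights.

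## 1 Introduction

A model averaging method is usually justified by asymptotic optimality: its loss, divided by that of the best weight vector, tends to one (Hansen, 2007; Hansen and Racine, 2012). For spatial autoregressions (SAR), Zhang and Yu (2018) proved this for a Mallows-type criterion, and arXiv:2509.06005 treats multivariate responses. These results concern the mean of the response.

Yu, Zhang and Liang (2024), henceforth YZL, introduced a different target in their Example 2. The data follow $Y=\eta+BY+V$, and one wishes to predict $Y^0=\eta+BY+V^0$, which depends on the observed $Y$. They choose weights by cross-validation (MACV). Their theory applies when the oracle risk outgrows $n/h^{1/2}$. The random part of the target has squared length of order only $n/h$, so it is negligible throughout that range.

It is natural to ask how close to the oracle one can get when this random part matters. Three difficulties arise.

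(a) *Leaving out $Y_i$ does not leave out $V_i$, which has already spread to the neighbours of unit $i$.* This is the difference between simultaneous and conditional autoregressions (Whittle, 1954; Besag, 1974).

(b) *The usual correction is not identified.* Covariance corrections (Efron, 2004; Rabinowicz and Rosset, 2022) would require $\operatorname{cov}(Y,V)$. Different autoregressions can give $Y$ the same law (Whittle, 1954), and interaction can be confused with group effects (Manski, 1993).

(c) *We observe a single vector, while $B$ need not resemble any candidate.* Even the covariance matrix of $Y$ cannot be estimated.

We obtain the following results.

(i) *For stable leave-one-out fits, $n/h$ is the sharp threshold for optimality of MACV (Theorem 1).*

(ii) *For symmetric candidates, a whitening rule attains the factors $2$, $1+r^2$ and $2/(1+\sqrt{1-r^2})$ in the three settings of the abstract (Theorem 2). The last two are optimal for each $r$, and the first is the best factor valid for all $r<1$ (Theorem 3).*

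(iii) *If the fitted spatial coefficients of symmetric candidates are also bounded by $r$, and the error variance can be estimated, a convex criterion has a finite factor for every $\eta$ (Theorem 4).*

Best possible oracle factors have been studied in density estimation (Bousquet, Kane and Moran, 2019). We know of no such result for spatial prediction.

Section 2 sets up the problem and Section 3 treats MACV. Section 4 gives the whitening rule and the lower bounds. Section 5 gives the convex criterion, and Section 6 lists what remains open. All proofs are in the Supplementary Materials below.

## 2 Conditional prediction by model averaging

Let
$$Y=\eta+BY+V,\qquad Y^0=\eta+BY+V^0 .$$
The vector $\eta\in\mathbb R^n$ and the zero-diagonal matrix $B$ are nonrandom and unknown. In the notation of YZL, $B=\rho_0A_0$. The $V_i$ are independent with mean zero and variance $\sigma^2$, and $V^0$ is an independent copy of $V$. Put
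$$T=(I-B)^{-1},\qquad \mu=\mathbb E Y=T\eta,\qquad m=\mathbb E(Y^0\mid Y)=Y-V .$$

The candidates are
$$\hat f_s=X\hat\beta_s+\hat\rho_sA_sY,\qquad s=1,\dots,S.$$
Here $X$ is a nonrandom $n\times p$ matrix collecting all regressors, and the $A_s$ are known zero-diagonal matrices. The estimators $\hat\beta_s,\hat\rho_s$ are arbitrary functions of $Y$. The numbers $S$ and $p\ge0$ are fixed, and everything else may depend on $n$.

For $w$ in the unit simplex $\mathcal W$, let $\hat f(w)=\sum_sw_s\hat f_s$ and
$$L_n(w)=\|\hat f(w)-m\|^2=\mathbb E\{\|Y^0-\hat f(w)\|^2\mid Y\}-n\sigma^2,\qquad L_n^*=\min_{w\in\mathcal W}L_n(w).$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_X$ for the projection onto the columns of $X$.

**Assumption 1.** There are constants $r\in(0,1)$ and $c_1$, and a known sequence $N\to\infty$ with $N\le c_1n$, such that

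1. $\sigma^2\ge1/c_1$ and $\max_i\mathbb EV_i^4\le c_1$;
2. $\|B\|\le r$, $\|A_s\|\le1$ and $|\hat\rho_s|\le1$;
3. $\|B\|_F^2\le c_1N$ and $\|A_s\|_F^2\le c_1N$.

Under the conditions of Lee (2004), which YZL use, the weight matrices have entries of order $1/h$ and bounded absolute row sums. Part 3 then holds with $N=n/h$. Bounded neighbourhoods correspond to $N=n$.

**Remark 1.** The loss displayed by YZL integrates $Y_i^0$ against its marginal law, and equals $\|\hat f(w)-\mu\|^2$ plus a constant. We condition on $Y$, in keeping with their stated target $\mathbb E(Y^0\mid Y)$. Since $\|m-\mu\|^2=\|BTV\|^2=O_p(N)$, the two squared distances are equivalent whenever they outgrow $N$.

**Definition 1.** A factor $\Gamma$ is *attainable* over a class of problems if, for every $\varepsilon>0$, some predictor $\hat m$ satisfies
$$\|\hat m-m\|^2\le\Gamma L_n^*+\varepsilon N\tag{1}$$
with probability tending to one along every sequence in the class.

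Our upper bounds use model averages. Our lower bounds cover all predictors.

## 3 Asymptotic properties of cross-validation

Let $g_s$ be the vector of leave-one-out predictions from candidate $s$, and let $g(w)=\sum_sw_sg_s$. The MACV weights $\hat w$ minimize $\|Y-g(w)\|^2$ over $\mathcal W$.

**Assumption 2.** $\max_s\|g_s-\hat f_s\|=o_p(N/\sqrt n)$.

This says that deleting one unit has little effect on the fitted coefficients. It holds trivially for nonrandom coefficients, because $A_s$ has zero diagonal. It is used only in this section.

**Theorem 1 (Threshold for MACV).** *Let Assumptions 1 and 2 hold.*

*(i) For every $\eta$,*
$$L_n(\hat w)\le L_n^*+\sigma^2\|B\|_F^2+o_p(L_n^*+N).$$
*In particular, $L_n(\hat w)/L_n^*\to1$ in probability if $L_n^*/N\to\infty$ in probability.*

*(ii) Take $N$ groups of size $h\ge2$, no regressors and $\eta=0$. Let $A_1=A_2=A=I_N\otimes(\mathbf 1\mathbf 1^\top-I_h)/(h-1)$ and $B=\rho A$, with fixed $\rho\in(0,r]$. Put*
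$$\omega=1+\rho^2/(h-1),\qquad \rho_*=1-(1-\rho)^2/\omega .$$
*If $\hat\rho_1=\rho+o_p(1)$ and $\hat\rho_2=\rho_*+o_p(1)$, then $\hat w_2\to1$ in probability, and*
$$L_n^*=o_p(N),\qquad L_n(\hat w)=\sigma^2\|B\|_F^2/\omega+o_p(N).$$

The proof is in Section S.2. It shows that cross-validation aims at $m+B^\top V$ instead of $m$.

In part (ii), $\rho_*$ is the limit of the least squares estimator. Given a consistent fit and the least squares fit of the correct model, MACV discards the consistent one. Hence it attains no finite factor. Since $\omega\to1$ as $h\to\infty$, the coefficient of $\sigma^2\|B\|_F^2$ in part (i) cannot be reduced.

## 4 The optimal oracle factors

### 4.1 Model averaging by whitening

**Assumption 3.** The matrices $A_s$ are symmetric, and there is an estimator with $\hat\sigma-\sigma=o_p(\sqrt{N/n})$.

**Assumption 4.** $\|(I-P_X)\mu\|^2\le c_1N$.

Symmetry is required of the candidates only. If $N=o(n)$, which is the regime $h\to\infty$ of YZL, then under Assumptions 1 and 4 the estimator $\hat\sigma^2=\|(I-P_X)Y\|^2/n$ has the required accuracy (Section S.1). If $N=n$, Assumption 4 allows any bounded mean, but $\sigma$ must be known or consistently estimated by other means.

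Predicting $m=Y-V$ amounts to recovering $V$. We estimate $V$ by applying to the data a positive definite filter whose output looks like white noise. The filter need only pass finitely many tests of whiteness, although these depend on the filter itself.

Fix an integer $q\ge2$, and put $\delta=q^{-4q}$ and $\|F\|_N=\max(\|F\|,\|F\|_F/\sqrt N)$. For a positive definite $K$, let $\Pi_{<x}$ and $\Pi_{>x}$ be its spectral projections for eigenvalues below and above $x$. For each $\tau\in\{q^{-1},\dots,q^{-q}\}$, define
$$R=(I-\Pi_{<\tau})K^{-1},\qquad H_0=(K-I)R,\qquad H_s=A_sR\quad(1\le s\le S).$$
Let $\Lambda$ be the projection onto the span of the columns of $X$, $\Pi_{<\tau}$, and all $A_sX$ and $A_s\Pi_{<\tau}$. The *tests for $K$* are
$$\Pi_{<\tau},\quad\Lambda,\quad H_s,\quad H_s^\top H_t,\quad H_s^\top RH_t,\quad H_s^\top\Lambda H_t\qquad(0\le s,t\le S)$$
for all these $\tau$, together with $\Pi_{<j/q}$ for $0<j<q$ and $\Pi_{>j/q}$ for $q<j\le3q$. A *normalized test* is a multiple $F$ of the symmetric part of a test, of either sign, with $\|F\|_N=1$.

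**The whitening rule.**

1. Set $Z=(I-P_X)Y/\hat\sigma$ and $K=I$.
2. If a normalized test for $K$ has $(KZ)^\top F(KZ)-\operatorname{tr}F<-2\delta N$, take the first such $F$ in a fixed order and replace $K$ by $\{K(I+\delta F)K\}^{1/2}$. Repeat until there is no such test or $\delta^{-3}$ updates have been made.
3. Let $\tilde w$ minimize $\|Y-\hat\sigma KZ-\hat f(w)\|^2$ over $\mathcal W$.

The idea of correcting one violated test at a time, with a potential that bounds the number of corrections, comes from weak regularity and multicalibration (Frieze and Kannan, 1999; Hébert-Johnson et al., 2018). Our potential is the Gaussian likelihood.

**Theorem 2 (Attainable factors).** *Let Assumptions 1, 3 and 4 hold. There are $C$ and $q_0$, depending only on $r,S,c_1$, such that for every fixed $q\ge q_0$,*
$$P\{L_n(\tilde w)\le\Gamma L_n^*+CN/\sqrt q\}\to1$$
*in each of the following cases:*

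*(i) $\Gamma=2$, with no further condition;*

*(ii) $\Gamma=1+r^2$, if $\|(I-P_X)\mu\|^2=o(N)$;*

*(iii) $\Gamma=2/(1+\sqrt{1-r^2})$, if the condition in (ii) holds and $A_1,\dots,A_S,P_X$ commute.*

The proof is in Section S.3. The same rule serves in all three cases. Case (iii) includes pure autoregressions whose candidates are equal-sized nested group structures, or symmetric translation-invariant weights on a torus.

A scalar calculation explains the form of the constants. Suppose that $Y$ makes an acute angle $\phi$ with $V$. The best multiple of $Y$ has squared error $\|V\|^2\sin^2\phi$. Rescaling $Y$ to the length of $V$ gives $2\|V\|^2(1-\cos\phi)$. The ratio is $2/(1+\cos\phi)$. Step 3 of the proof extends this to noncommuting matrices. The resulting inequality is related to the Frobenius-norm bounds for the polar decomposition of Araki and Yamagami (1981) and Li (1997), which we do not use.

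### 4.2 Lower bounds for all predictors

**Theorem 3 (Optimality).** *Let $n=Nh$, where $h\to\infty$, $N\to\infty$ and $12$ divides $N$. Fix $r\in(0,1)$ and $\Gamma\ge0$, and consider one of the following:*

*(i) case (i) of Theorem 2, with $\Gamma<1+r$;*

*(ii) case (ii), with $\Gamma<1+r^2$;*

*(iii) case (iii), with $\Gamma<2/(1+\sqrt{1-r^2})$;*

*(iv) case (iii) without symmetry of the $A_s$, with any finite $\Gamma$.*

*Then there are $\varepsilon>0$, $c_1<\infty$, and two candidates with nonrandom coefficients and no regressors, with the following property. For every predictor $\hat m$, there is a sequence of Gaussian models satisfying the conditions of that case, along which (1) has probability at most $1/2+o(1)$.*

The proof is in Section S.4. The weight matrices used there have entries of order $1/h$ and bounded absolute row and column sums. In cases (i)–(iii), some entries are negative.

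Together, Theorems 2 and 3 give the following worst-case factors when $h$ and $n/h$ diverge and $\sigma$ is unknown.

| Candidate matrices | Squared length of the unexplained mean | Best attainable factor |
|---|---|---|
| symmetric, commuting with each other and $P_X$ | $o(n/h)$ | $2/(1+\sqrt{1-r^2})$ |
| symmetric | $o(n/h)$ | $1+r^2$ |
| symmetric | $O(n/h)$ | between $1+r$ and $2$ |
| unrestricted | zero | $\infty$ |

Every entry exceeds one. Thus no modification of cross-validation can restore asymptotic optimality over these classes at order $n/h$.

## 5 A convex criterion

The whitening rule establishes attainability, but its constants are impractical. A finite factor can also be obtained from a single convex program. Let $K(w)=I-\sum_sw_s\hat\rho_sA_s$, and let $\check w$ minimize
$$\|Y-\hat f(w)\|^2-2\hat\sigma^2\log\det K(w)\tag{2}$$
over $\mathcal W$. This is the Gaussian SAR likelihood (Ord, 1975) for a convex combination of weight matrices, a specification studied by Debarsy and LeSage (2018). Our contribution is its guarantee for conditional prediction under misspecification.

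**Theorem 4 (Factor of the convex criterion).** *Let Assumptions 1 and 3 hold, and suppose that $|\hat\rho_s|\le r$ for all $s$. For every $\eta$,*
$$L_n(\check w)\le\frac{(3-r)^2}{8(1-r)}\,L_n^*+o_p(L_n^*+N).$$

The proof is in Section S.5. At $r=1/2$ the factor is $25/16$. No leave-one-out fits are needed.

## 6 Discussions

Conditional prediction differs from mean estimation because its loss depends on a feature of the model that the law of the data does not determine. For symmetric candidates under Assumptions 1, 3 and 4, this ambiguity costs at most a factor of two. For unrestricted candidates its cost is unbounded.

Several questions remain. In the third row of the table, we have not found the exact factor at fixed $r$. We do not claim that the finite factors stay optimal if all weights must be nonnegative, or if $h$ is bounded and $\sigma$ is known. Row-normalized matrices of irregular graphs are not symmetric, so Theorems 2 and 4 do not cover them as candidates, although they are allowed as the truth when $\|B\|\le r$.

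## Supplementary Materials

### S.1 Preliminaries

For nonrandom $F$ and $a$, Chebyshev's inequality gives
$$V^\top FV=\sigma^2\operatorname{tr}F+O_p(\|F\|_F),\qquad a^\top V=O_p(\|a\|).\tag{S1}$$
Let $\mathcal E$ be the span of $\mu$, the $A_s\mu$ and the columns of $X$. It has bounded dimension, so the projection of $FV$ onto $\mathcal E$ is $O_p(1)$ when $\|F\|=O(1)$.

If $\hat y$ is the projection of $y$ onto a closed convex set containing $y'$, then $\langle\hat y-y,\hat y-y'\rangle\le0$. Hence, for every $x$,
$$\|\hat y-x\|^2\le\|y'-x\|^2+2\langle y-x,\hat y-y'\rangle-\|\hat y-y'\|^2.\tag{S2}$$

Put $\Sigma=TT^\top$ and $G=(T+T^\top)/2$. The singular values of $T$ lie in $[(1+r)^{-1},(1-r)^{-1}]$. Also $T-I=TB$, so $(T-I)(T-I)^\top\preceq r^2\Sigma$. Equivalently,
$$2G\succeq I+(1-r^2)\Sigma.\tag{S3}$$

We use Mirsky's (1960) inequality for ordered singular values: $\sum_i\{s_i(M)-s_i(M')\}^2\le\|M-M'\|_F^2$.

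Finally, we check the variance estimator of Section 4.1. Write $(I-P_X)Y=V+a$, where $a=(I-P_X)\mu+BTV-P_XTV$. Under Assumptions 1 and 4, $\|a\|^2=O_p(N)$ and $V^\top a=\sigma^2\operatorname{tr}(BT)+O_p(\sqrt N)$. Since $\operatorname{tr}B=0$, we have $\operatorname{tr}(BT)=\operatorname{tr}(B^2T)=O(N)$. Thus $\hat\sigma^2-\sigma^2=O_p(N/n+n^{-1/2})$, which is $o_p(\sqrt{N/n})$ when $N=o(n)$.

### S.2 Proof of Theorem 1

(i) Let $w^*$ minimize $L_n$, and put $z=\hat f(\hat w)-\hat f(w^*)$. Then $z=z_1+z_2$, where $z_1\in\mathcal E$ and $z_2=\sum_s\alpha_sA_sTV$ with $|\alpha_s|\le1$. In particular, $\|z_2\|=O_p(\sqrt N)$.

Let $W=(I-B^\top)V$. Since $\operatorname{tr}\{(I-B)A_sT\}=\operatorname{tr}A_s=0$, (S1) gives $W^\top z_2=O_p(\sqrt N)$. Also $|W^\top z_1|\le O_p(1)\|z_1\|$. As $V=B^\top V+W$,
$$\langle V,z\rangle\le\{\|B^\top V\|+O_p(1)\}\|z\|+o_p(N).$$
By Assumption 2 and $\|V\|=O_p(\sqrt n)$, the same bound holds with $z$ replaced by $g(\hat w)-g(w^*)$. Apply (S2) with $y=Y$ and $x=m$, and maximize over the length of this vector:
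$$\|g(\hat w)-m\|^2\le\|g(w^*)-m\|^2+\|B^\top V\|^2+o_p(N).$$
Now $\|B^\top V\|^2=\sigma^2\|B\|_F^2+o_p(N)$ and $\sup_w\|g(w)-\hat f(w)\|=o_p(\sqrt N)$. This proves (i).

(ii) The identity $(h-1)A^2=I+(h-2)A$ gives $(I-B)^2=\omega(I-\rho_*A)$. Hence $Y^\top A(I-\rho_*A)Y=V^\top AV/\omega=O_p(\sqrt N)$. Uniformly in $w$,
$$\|Y-g(w)\|^2=\|Y-\rho_*AY\|^2+w_1^2(\rho_*-\rho)^2\|AY\|^2+o_p(N).$$
Here $\rho_*-\rho\ge\rho(1-\rho)$, and $\|AY\|^2/N$ is bounded away from zero and infinity in probability. So $\hat w_1\to0$, and
$$L_n(\hat w)=\|\{(I-B)/\omega-I\}V\|^2+o_p(N)=\sigma^2n(1-1/\omega)+o_p(N),$$
because $\|I-B\|_F^2=n\omega$. Finally, $n(\omega-1)=\|B\|_F^2$, and the first candidate has loss $o_p(N)$. ∎

### S.3 Proof of Theorem 2

Below, $C$ depends only on $r,S,c_1$, and never on $q$. Inequalities hold with probability tending to one as $n\to\infty$ with $q$ fixed. We write $x\simeq y$ for $|x-y|\le CN/q$.

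Put $\xi=V/\sigma$ and $\bar\mu=(I-P_X)\mu/\sigma$. Assumption 3 gives $\|Z-\bar\mu-T\xi\|=o_p(\sqrt N)$. If $F$ is nonrandom and $\|F\|_N=O(1)$, then $F$ and $F^\top$ map $\xi$ and $\bar\mu+T\xi$ to vectors of length $O_p(\sqrt N)$. So (S1) yields
$$\begin{aligned}
\xi^\top F\xi&=\operatorname{tr}F+o_p(N),\\
\xi^\top FZ&=\operatorname{tr}(FT)+o_p(N),\\
Z^\top FZ&=\bar\mu^\top F\bar\mu+\operatorname{tr}(F\Sigma)+o_p(N).
\end{aligned}\tag{S4}$$

The tests depend on the data only through $K$. The filters reachable in at most $\delta^{-3}$ updates therefore form a nonrandom set whose size is bounded in $n$. Each update adds $\delta KFK$ to $K^2$, so by induction every reachable filter has $\|K-I\|_N\le\|K^2-I\|_N=O(1)$. Consequently (S4) applies simultaneously to the matrices built below from any reachable $K$ and any cutoff $\tau$. It also applies to their linear combinations with bounded random coefficients.

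**Step 1: the final filter passes its tests.** Let $\ell(K)=Z^\top(K^2-I)Z-\log\det K^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, an update changes $\ell$ by
$$\delta(KZ)^\top F(KZ)-\log\det(I+\delta F)\le-2\delta^2N+\delta^2\|F\|_F^2\le-\delta^2N.$$

For an invertible $M$ with singular values $s_i$, define
$$d(M)=\sum_i(s_i^2-1-2\log s_i)\ge\sum_i(s_i-1)^2 .$$
By (S4), every reachable $K$ satisfies
$$\ell(K)=\|K\bar\mu\|^2+d(KT)-\|\bar\mu\|^2-d(T)+o_p(N).$$
We have $\|\bar\mu\|^2\le CN$, and Mirsky's inequality gives $d(T)\le C\|T-I\|_F^2\le CN$. Thus $\ell\ge-CN$, and there are at most $C\delta^{-2}$ updates. For large $q$ this is less than $\delta^{-3}$.

From now on, $K$ is the final filter, $U=KZ$ and $v=U-\xi$. Every test $F$ satisfies
$$|U^\top FU-\operatorname{tr}F|\le2\delta N\|F\|_N.\tag{S5}$$

Since $\ell(K)\le0$, we also have $\|K\bar\mu\|^2+d(KT)\le CN$. By polar decomposition, $KT=O+E$ with $O$ orthogonal and $\|E\|_F^2\le CN$. Hence
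$$\|KT-K\|_F=\|KTB\|_F\le\|B\|_F+\|E\|_F\le C\sqrt N.$$
The eigenvalues of $K$ are its singular values, so Mirsky's inequality bounds $\|K-I\|_F$ by $\|E\|_F+\|KT-K\|_F$. Also $v=K\bar\mu+(KT-I)\xi+o_p(\sqrt N)$. It follows that
$$\|K-I\|_F^2\le CN,\qquad\|v\|^2\le CN.\tag{S6}$$

In particular,
$$\|R\|\le1/\tau,\qquad \|H_s\|_N\le C/\tau,\qquad \|\Pi_{<\tau}\|_N+\|\Lambda\|_N\le C.$$
For the spectral norm of $H_0$, use $H_0=I-\Pi_{<\tau}-R$. The projections at the grid points $j/q$ have $\|\cdot\|_N\le Cq$. Every test therefore has $\|F\|_N\le Cq^{3q}$, and (S5) gives $U^\top FU\simeq\operatorname{tr}F$.

**Step 2: choice of the cutoff.** By (S4) and (S6), $\|\Pi_{<1/q}Z\|^2\le CN$. The $q$ projections $\Pi_{<\tau}-\Pi_{<\tau/q}$ are mutually orthogonal and dominated by $\Pi_{<1/q}$. So for some cutoff $\tau$,
$$\|(\Pi_{<\tau}-\Pi_{<\tau/q})Z\|^2\le CN/q .$$
Fix this $\tau$ and write $\Pi=\Pi_{<\tau}$. Then
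$$\|\Pi U\|^2\le\tau^2\|(\Pi-\Pi_{<\tau/q})Z\|^2+(\tau/q)^2\|\Pi_{<\tau/q}Z\|^2\le C\tau^2N/q.$$
Apply (S5) to $\Pi$, noting that $\delta\le\tau^2/q$. Since $\operatorname{rank}\Lambda\le(S+1)(p+\operatorname{rank}\Pi)$ and $N\to\infty$,
$$\operatorname{rank}\Pi\le\operatorname{rank}\Lambda\le C\tau^2N/q.\tag{S7}$$

**Step 3: an angle inequality.** Let
$$D=\alpha_0(K-I)+\sum_{s=1}^S\alpha_sA_s,\quad|\alpha_s|\le1,\qquad H=DR,\qquad u=HU-H^\top\xi .$$
All bounds below are uniform in the coefficients. Because $U^\top HU\simeq\operatorname{tr}H\simeq\xi^\top H\xi$,
$$\langle u,v\rangle=U^\top HU-2\xi^\top HU+\xi^\top H\xi\simeq2\langle HU,v\rangle.\tag{S8}$$

Similarly, $\|HU\|^2\simeq\|H\|_F^2\simeq\|H^\top\xi\|^2$. By (S4),
$$\xi^\top H^2U\simeq\operatorname{tr}(H^2KT)=\operatorname{tr}\{DRD(I-\Pi)T\}.$$
Now $\|D\Pi\|\le C$, so $\|DRD\Pi\|\le C/\tau$. By (S7), deleting the factor $I-\Pi$ changes the last trace by at most $CN/q$. Since $DRD$ is symmetric, we obtain
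$$\|u\|^2\simeq2\|HU\|^2-2\operatorname{tr}(DRDG).\tag{S9}$$

Step 4 will show that
$$\operatorname{tr}(DRDG)\ge(c-C/q)\|H\|_F^2-CN/q,\tag{S10}$$
where $c=0$, $c=(1-r^2)/(1+r^2)$ and $c=\sqrt{1-r^2}$ in cases (i), (ii) and (iii), respectively. Put $\kappa=(1-c)/2$. Apply Cauchy–Schwarz to (S8), and use (S6), (S9) and (S10):
$$|\langle HU,v\rangle|\le\big(\sqrt\kappa\,\|v\|+C\sqrt{N/q}\big)\|HU\|+CN/\sqrt q.\tag{S11}$$

**Step 4: proof of (S10).** Symmetry of the candidates makes $DRD$ positive semidefinite. By (S3), $G$ is positive definite. This settles case (i).

In the other cases, $\|\bar\mu\|^2=o(N)$. Using (S7), (S4) and (S5) in turn,
$$\operatorname{tr}(DRD\Sigma)\simeq\operatorname{tr}\{(I-\Pi)DRD(I-\Pi)\Sigma\}\simeq U^\top H^\top RHU\simeq\operatorname{tr}(DRDR^2).$$
Work in an eigenbasis of $K$, and let $t_i\ge0$ be the eigenvalues of $R$. By (S3) and the arithmetic–geometric mean inequality,
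$$\begin{aligned}
\operatorname{tr}(DRDG)+CN/q
&\ge\tfrac14\sum_{i,j}D_{ij}^2(t_i+t_j)\{1+(1-r^2)t_it_j\}\\
&\ge\tfrac12\sqrt{1-r^2}\sum_{i,j}D_{ij}^2(t_i+t_j)\sqrt{t_it_j}.
\end{aligned}\tag{S12}$$
We compare this with $\|H\|_F^2=\frac12\sum_{i,j}D_{ij}^2(t_i^2+t_j^2)$.

*Case (iii).* By induction, every filter and every test lies in the commutative algebra generated by $I$, $P_X$ and the $A_s$. For $\Lambda$, note that it is then the projection onto the range of $P_X+\Pi_{<\tau}$. Thus $D_{ij}=0$ unless $t_i=t_j$, and (S12) gives (S10).

*Case (ii).* We first locate the spectrum of $K$. Choose a grid point $x=j/q$ in $[1-r-2/q,\,1-r-1/q]$. By (S5) and (S4),
$$\operatorname{tr}\Pi_{<x}-Cq\delta N\le\|\Pi_{<x}U\|^2\le x^2\|\Pi_{<x}Z\|^2\le\frac{x^2}{(1-r)^2}\operatorname{tr}\Pi_{<x}+o_p(N).$$
Hence $\operatorname{tr}\Pi_{<x}\le Cq^2\delta N$. For a grid point $y\in[1+r+1/q,\,1+r+2/q]$, we similarly have
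$$\operatorname{tr}\Pi_{>y}+Cq\delta N\ge\|\Pi_{>y}U\|^2\ge\frac{y^2}{(1+r)^2}\operatorname{tr}\Pi_{>y}-o_p(N),$$
and so $\operatorname{tr}\Pi_{>y}\le Cq^2\delta N$.

The rows and columns belonging to eigenvalues outside $[x,y]$ contribute at most $C\|H\|^2q^2\delta N\le CN/q$ to $\|H\|_F^2$. Their terms in (S12) are nonnegative and can be dropped. For large $q$ we have $x>\tau$, so all remaining pairs satisfy $x/y\le t_i/t_j\le y/x$.

With $\theta=\log(t_i/t_j)$,
$$\frac{(t_i+t_j)\sqrt{t_it_j}}{t_i^2+t_j^2}=\frac{\cosh(\theta/2)}{\cosh\theta}.$$
This decreases in $|\theta|$, and equals $\sqrt{1-r^2}/(1+r^2)$ when $e^\theta=(1+r)/(1-r)$. Since $y/x\le(1+r)/(1-r)+C/q$, (S12) gives (S10).

**Step 5: the oracle inequality.** Call $z$ *admissible* if $z=HU+\nu$, with $H$ as in Step 3 and $\nu$ in the range of $\Lambda$. By (S4), (S5) and (S7),
$$\|\Lambda HU\|^2\simeq\|\Lambda H\|_F^2\le CN/q,\qquad\|\Lambda v\|^2\le CN/q.$$
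Since $(I-\Lambda)z=(I-\Lambda)HU$, it follows that
$$\|HU\|\le\|z\|+C\sqrt{N/q},\qquad|\langle\nu,v\rangle|\le(\|z\|+\|HU\|)\,C\sqrt{N/q}.$$
Thus (S11) holds with $z$ in place of $HU$. It also holds with $v'=U-V/\hat\sigma$ in place of $v$, because $\|v'-v\|=o_p(\sqrt N)$. Maximizing over $\|z\|$ and using (S6) gives, for every admissible $z$,
$$2|\langle z,v'\rangle|-\|z\|^2\le\kappa\|v'\|^2+CN/\sqrt q.\tag{S13}$$

Let $e(w)=\{Y-\hat f(w)\}/\hat\sigma$, so that $L_n(w)=\hat\sigma^2\|e(w)-V/\hat\sigma\|^2$. Take $D=I-K-\sum_sw_s\hat\rho_sA_s$. Then $e(w)-U$ differs from $DZ$ by a combination of the columns of $X$ and the $A_sX$. Moreover $DZ=HU+D\Pi Z$, and $D\Pi Z$ lies in the range of $\Lambda$. So $e(w)-U$ is admissible. By the same argument, so is $e(w)-e(w')$.

Apply (S13) to $z=e(w^*)-U$:
$$L_n^*/\hat\sigma^2=\|z+v'\|^2\ge(1-\kappa)\|v'\|^2-CN/\sqrt q.$$
Next, $e(\tilde w)$ is the projection of $U$ onto $\{e(w):w\in\mathcal W\}$. By (S2), and (S13) with $z=e(\tilde w)-e(w^*)$,
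$$L_n(\tilde w)/\hat\sigma^2\le L_n^*/\hat\sigma^2+\kappa\|v'\|^2+CN/\sqrt q.$$
Eliminating $\|v'\|^2$ gives the factor $1/(1-\kappa)=2/(1+c)$. This is the stated $\Gamma$ in each case. ∎

### S.4 Proof of Theorem 3

**Construction.** Let $\Theta$ be a $k\times k$ matrix with $k\le4$, constant diagonal $\theta$, and $\|\Theta\|<1$. Define
$$\bar\Theta=I_{N/k}\otimes\Theta\otimes(h^{-1}\mathbf 1\mathbf 1^\top),\qquad\mathcal L(\Theta)=\frac{\bar\Theta-(\theta/h)I}{1-\theta/h}.$$
The matrix $\mathcal L(\Theta)$ has zero diagonal and squared Frobenius norm $O(N)$. Its spectral norm tends to $\|\Theta\|$, and $I-\mathcal L(\Theta)=(I-\bar\Theta)/(1-\theta/h)$.

Let $\mathcal P(\Theta)$ be the model with $B=\mathcal L(\Theta)$, $\eta=0$ and $V=\xi/(1-\theta/h)$, where $\xi$ is standard normal. Then $Y=(I-\bar\Theta)^{-1}\xi$, so the law of $Y$ depends only on $(I-\Theta)^\top(I-\Theta)$. The variance condition in Assumption 3 holds by Section S.1.

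The candidates will be $\hat f_s=\mathcal L(M_s)Y$ for $s=1,2$, with $\|M_s\|<1$. The factors $1+O(1/h)$ change residual vectors by $O_p(\sqrt n/h)=o_p(\sqrt N)$. By (S1), under $\mathcal P(\Theta)$,
$$N^{-1}\|\hat f_s-m\|^2\to k^{-1}\|(I-M_s)(I-\Theta)^{-1}-I\|_F^2\quad\text{in probability}.\tag{S14}$$

**Reduction.** In each case we give two models under which $Y$ has the same law. The first is $\mathcal P(M_1)$. Let $\ell_s$ be the limit of $N^{-1}\|\hat f_s-m\|^2$ under the second. We claim that it suffices to arrange $\ell_1>\Gamma\ell_2$.

Under the first model, $m=\hat f_1$ and $L_n^*=0$. So (1) is the event $\mathcal S=\{\|\hat m-\hat f_1\|^2\le\varepsilon N\}$, which has the same probability under both models. Under the second model, $\mathcal S$ and (1) together imply
$$\sqrt{\ell_1}\le\sqrt\varepsilon+\sqrt{\Gamma\ell_2+\varepsilon}+o_p(1).$$
For small $\varepsilon$, this has probability tending to zero. The probabilities of (1) under the two models therefore sum to at most $1+o(1)$. For each $n$, choose the model with the smaller probability.

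**Case (i).** Take $k=1$ and $0<\rho<r$. Put $\gamma=(1-\rho)/(1+\rho)$, $M_1=\rho$ and $M_2=1-\gamma(1-\rho)$. Let $P$ be the projection onto vectors that are constant within groups.

For the second model, take $\Theta=-\rho$ and add $\eta=\zeta/(1+\rho/h)$. Here $\zeta$ is independent of $\xi$ and centred normal with covariance $(\gamma^{-2}-1)P$. Then $Y=(I+\rho P)^{-1}(\xi+\zeta)$ has covariance $(I-P)+(1-\rho)^{-2}P$, as in the first model.

Up to $o_p(N)$, the loss of $\hat f_s$ is $\|(I-M_sP)Y-\xi\|^2$. Thus $\ell_s=x_s^2-2\gamma x_s+1$, where $x_s=(1-M_s)/(1-\rho)$. Since $x_1=1$ and $x_2=\gamma$,
$$\ell_1/\ell_2=2/(1+\gamma)=1+\rho .$$
Take $\rho$ close to $r$.

It remains to make $\eta$ nonrandom. For large $c_1$, Assumption 4 holds with probability tending to one. If the probability of (1), averaged over $\zeta$, is at most $1/2+o(1)$, then the same bound holds for some fixed $\zeta$ satisfying Assumption 4.

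**Case (ii).** Take $k=4$ and
$$Q_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2,\qquad Q_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=Q_1Q_2 .$$
The matrices $Q_1,Q_2$ are symmetric, square to $I$, and anticommute. Hence $J^\top=-J$ and $J^2=-I$. The matrices $I,Q_1,Q_2,J$ are orthonormal for the inner product $k^{-1}\operatorname{tr}(F^\top F')$, and the last three have zero diagonal.

Let $W=\cos\phi\,I+\sin\phi\,J$, which is orthogonal. For $0<\rho<r$, put $d=\rho\sin\phi/(1+\rho^2)$ and
$$M_1=\rho Q_1,\qquad M_2=\rho Q_1-(1-\rho^2)dQ_2,\qquad I-\Theta=W^\top(I-M_1).$$
All three matrices have constant diagonal. For small $\phi>0$, their norms are below $r$. The models $\mathcal P(\Theta)$ and $\mathcal P(M_1)$ give $Y$ the same law.

Since $(I-M_2)(I-M_1)^{-1}=I+dQ_2-\rho dJ$, (S14) yields
$$\ell_1=(1-\cos\phi)^2+\sin^2\phi,\qquad\ell_2=(1-\cos\phi)^2+\frac{\sin^2\phi}{1+\rho^2}.$$
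The ratio tends to $1+\rho^2$ as $\phi\to0$. Take $\rho$ close to $r$, and then $\phi$ small.

**Case (iii).** Take $k=2$. Let $W$ be rotation by $\phi\in(0,\pi/2)$, with $\sin\phi<r$. Put
$$M_1=(1-\cos\phi)I,\qquad M_2=\sin^2\phi\,I,\qquad I-\Theta=\cos\phi\,W^\top .$$
Then $\|M_1\|\le\|\Theta\|=\sin\phi$, and the two laws agree. By (S14), $\ell_1=2-2\cos\phi$ and $\ell_2=\sin^2\phi$. The ratio is $2/(1+\cos\phi)$. Take $\sin\phi$ close to $r$.

**Case (iv).** Take $k=3$, a cyclic permutation matrix $Q$, and $0<\rho<r$. Put $M_1=\rho Q$ and $M_2=\Theta=\rho Q^\top$. The candidates commute, the two laws agree, and $\ell_1>0=\ell_2$. ∎

### S.5 Proof of Theorem 4

The argument is of the type used in Céa's (1964) lemma. Write$$Y-\hat f(w)-V=b(w)+\{K(w)T-I\}V,\qquad b(w)\in\mathcal E .$$
Associate with $w$ the point $x(w)=\big(b(w),\sigma\{K(w)T-I\}\big)$ of $\mathbb R^n\oplus\mathbb R^{n\times n}$, with the Euclidean and Frobenius inner products.

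Let $F,F'$ be combinations of $T-I$ and the $A_sT$ with bounded coefficients. By (S1), uniformly in these coefficients and in $b,b'\in\mathcal E$,
$$\langle b+FV,b'+F'V\rangle=b^\top b'+\sigma^2\operatorname{tr}(F^\top F')+O_p(\|b\|+\|b'\|+\sqrt N).$$
In particular, $L_n(w)=\|x(w)\|^2+o_p(N+\|x(w)\|^2)$ uniformly in $w$.

Put $K=K(\check w)$, $D=K(w^*)-K$ and $x=x(\check w)$. Let $z=x(w^*)-x=(b',\sigma DT)$. The derivative of (2) at $\check w$ towards $w^*$ is nonnegative, so
$$\langle Y-\hat f(\check w),\,b'+DTV\rangle\ge\hat\sigma^2\operatorname{tr}(K^{-1}D).$$
Since $\operatorname{tr}D=0$, the last trace equals $\operatorname{tr}\{(K^{-1}-I)D\}=O(N)$. We may therefore replace $\hat\sigma$ by $\sigma$ at a cost of $o_p(N)$. Also,
$$V^\top(b'+DTV)=\sigma^2\operatorname{tr}(DT)+O_p(\|b'\|+\sqrt N).$$
By symmetry of $D$ and $K$, we have $\operatorname{tr}\{D(T-K^{-1})\}=\langle K^{-1}D,\,KT-I\rangle$. Combining these facts gives
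$$\langle x,\Phi z\rangle\ge-o_p(N+\|x\|^2+\|z\|^2),\qquad\Phi(b,F)=\big(b,\,F+K^{-1}F(I-B)\big).$$

Let $c=(1+r)/(3-r)$ and $\lambda=1-c$. We claim that $\|\mathrm{Id}-\lambda\Phi\|\le c$. On the first component, this operator is multiplication by $c$. On the second, work in an eigenbasis of $K$. A row with eigenvalue $t\ge1-r$ is multiplied on the right by $(1-\lambda-\lambda/t)I+(\lambda/t)B$. The norm of this matrix is at most
$$|1-\lambda-\lambda/t|+\lambda r/t\le\max\{1-\lambda,\ 2\lambda/(1-r)-1\}=c.$$

Hence $\langle x,z\rangle\ge-c\|x\|\|z\|$, up to the same remainder, and
$$\|x(w^*)\|^2=\|x+z\|^2\ge(1-c^2)\|x\|^2-o_p(N+\|x\|^2+\|x(w^*)\|^2).$$
The result follows because $1-c^2=8(1-r)/(3-r)^2$. ∎
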